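\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\NEM}{\mathrm{NEM}}

\begin{document}

\title{The Exact Worst-Case Price of Individual Rationality for Forecast-Free Scheduling of Repeated EV Charging in Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much welfare an energy community under net metering must give up to protect its members from doing worse than they would alone. Each member has renewable generation, a price-elastic load with strictly concave utility, and at most $K$ rate-limited EV charging sessions. We consider revenue-adequate rules that, like the Threshold Pricing Rule of Jeon, Tong, and Zhao, use no forecast. The worst case is taken over all sample paths, utilities, session lengths, and community sizes. Money is measured per member, in units of the gap between the import and export rates times the largest session demand. For every $K$ we characterize exactly the least welfare loss $L^*$ when a member may finish at most $B$ below its stand-alone surplus. Exact individual rationality forces $L^*=K$. Any fixed $B>0$ gives $L^*=K/e+(\sigma+o(1))\sqrt{K\ln K}$ with an explicit $\sigma\approx0.3167$, and even an exponentially small $B$ removes a constant fraction of the loss. If members report truthfully and follow a prescribed response, a uniform, budget-balanced price attains the bound for arbitrary heterogeneous sessions. It differs from the Threshold Pricing Rule only in the net-zero zone.
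\end{abstract}

\section{Introduction}
We study a community of households that share one Net Energy Metering (NEM) account, importing at the rate $\pi^+$ and exporting at a lower rate $\pi^-$. Each household has renewable generation, a thermostatically controlled load (TCL), and an EV that must be charged by a deadline. For this model Jeon, Tong, and Zhao \cite{JTZ} analyze the Threshold Pricing Rule (TPR). It posts $\pi^+$ when aggregate generation is scarce, $\pi^-$ when it is abundant, and the NEM tariff in the \emph{net-zero zone} between.

TPR has three attractive properties. It is \emph{individually rational}, it is \emph{revenue adequate}, and neither its price nor the response to it uses a model of the future. Its welfare is known to be near optimal for large communities in light traffic, where the net-zero zone is rarely visited. The loss inside that zone is left open in \cite{JTZ}.

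We ask how small that loss can be made by any rule with the same three properties, and what is gained by relaxing the first. The obstacle comes from having both kinds of demand. Moving a kWh from one member's TCL to another member's EV is profitable if the rest of the day is dark. If the EV owner's own panel later covers the charge, the move has only destroyed comfort, and somebody ends below the stand-alone surplus. A rule that may never let this happen cannot make the first such trade. A rule that may risk a tiny amount can use its early gains to back larger trades in later sessions. We find the exact value of that option.

\subsection{Related works}
TPR was introduced in \cite{JTZ0} and extended to joint scheduling with elastic loads in \cite{JTZ}. Clearing the net-zero zone at a price between $\pi^-$ and $\pi^+$ is due to Alahmed and Tong \cite{AT}, in a model without deadlines.

A single charging session is a one-way trading problem \cite{EFKT}. Its additive regret is studied in \cite{WWLZ}, and competitive ratios under rate limits in \cite{Sun}. The constant $1/e$ and the martingales that force it go back at least to Hill and Kertz \cite{HK}. Competing with both the hindsight optimum and a reference policy is the subject of consistency--robustness tradeoffs in online matching \cite{JM,CJS,LMP}. The closest such result is by Lindermayr, Megow, and Paul \cite{LMP}, who achieve consistency $1+R+\ln(1-R)$ at robustness $R$. Our frontier reduces to their curve when $K=1$, and we do not claim that curve as new. Our subject is the dependence on $K$.

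In prediction with expert advice, one can keep nearly zero regret to one expert and sublinear regret to another \cite{EKMW,KP,SNL}. Exact frontiers for two experts follow from backward induction \cite{Cover,Koolen}, an idea we borrow. Those results suggest a term of order $\sqrt{K\ln K}$. They do not give our lower bound or our constants, because a scheduler is not confined to mixing two fixed policies. Our bounds on a martingale and its running maximum use the method of Az\'ema and Yor \cite{AY} and of model-free hedging \cite{Hobson}.

\subsection{Summary of results and contributions}
All results concern forecast-free, revenue-adequate rules and the worst case defined in Sec.~\ref{sec:model}.

First, we prove a lower bound. If no member falls more than $B$ below its stand-alone surplus and the welfare loss per member is at most $L$, then $V_K(L-B)\le B$. Here $V_K$ is a function of one variable given by a recursion over bounded martingales. The bound covers randomization, direct dispatch, and personalized payments.

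Second, we show that this condition is sufficient for every $K$. The matching rule posts one linear price, balances the budget in every interval, and allows sessions with different arrival times, deadlines, and demands. In particular, charging-rate limits cost nothing in the worst case. Members are assumed to follow a prescribed response. That response has bounded regret against the posted prices, but unlike the response to TPR it is not an exact best response.

Third, we evaluate the frontier. The optimal loss is $K$ at $B=0$, and it decreases like the $(K+1)$-th root of $B$. We identify its limit per session when $B$ is exponentially small in $K$. When $B$ is not exponentially small and is $o(\sqrt K)$, we find its first two terms with exact constants.

\section{Problem Formulation}\label{sec:model}
We use the model of \cite{JTZ}, with households $i\in[N]$ and intervals $t=1,\dots,T$. Write $\gamma:=\pi^+-\pi^->0$ and $\clip(x;l,h):=\min\{\max\{x,l\},h\}$.

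\subsection{Household demand and payments}
Household $i$ observes its generation $r_{i,t}\ge0$ at the start of interval $t$. Its TCL consumes $p_{i,t}\ge0$ and has a differentiable, strictly concave utility $U_{i,t}$. The marginal utility equals $\pi^+$ at $p^+_{i,t}>0$ and $\pi^-$ at $p^-_{i,t}$.

A \emph{session} is a window of consecutive intervals together with a demand $D$, both revealed on arrival. The charge $c_{i,t}$ is at most $\bar c$ per interval, and the window is long enough to serve $D$. Unserved demand $d$ costs $q(d)\ge\pi^+d$, with $q(0)=0$. Each household has at most $K$ sessions. They do not overlap, and each has $D\le\bar D$. With remaining demand $d_{i,t}$ and $\tau_{i,t}$ intervals left, the deadline stays feasible exactly when $c_{i,t}$ lies between
\[
m_{i,t}:=\max\{d_{i,t}-(\tau_{i,t}-1)\bar c,\,0\}
\quad\text{and}\quad
M_{i,t}:=\min\{d_{i,t},\bar c\}.
\]
Both are zero for an idle charger.

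Net consumption is $z_{i,t}=p_{i,t}+c_{i,t}-r_{i,t}$. With $z_t=\sum_iz_{i,t}$, the community pays the utility $P(z_t)=\max\{\pi^+z_t,\pi^-z_t\}$. The welfare $W$ is total TCL utility less these payments and the penalties. The surplus $S_i$ is household $i$'s utility less its penalties and its payments to the coordinator.

\subsection{Benchmarks}
The stand-alone schedule of \cite[Prop.~1 and Sec.~V-C]{JTZ} is
\[
\tilde p_{i,t}=\clip(r_{i,t};p^+_{i,t},p^-_{i,t}),\qquad
\tilde c_{i,t}=\clip(r_{i,t}-\tilde p_{i,t};\tilde m_{i,t},\tilde M_{i,t}),
\]
where $\tilde m,\tilde M$ are computed along that schedule. Its surplus under the tariff $P$ is $S_i^{\NEM}$. A household can track this schedule online while following a different one. The largest welfare achievable in hindsight is $W^*$.

TPR compares $r_t=\sum_ir_{i,t}$ with the thresholds
\[
\Delta_t^+=\sum_i(p^+_{i,t}+m_{i,t}),\qquad \Delta_t^-=\sum_i(p^-_{i,t}+M_{i,t}).
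\]
It induces $(p^+_{i,t},m_{i,t})$ if $r_t\le\Delta_t^+$ and $(p^-_{i,t},M_{i,t})$ if $r_t>\Delta_t^-$. In between, each household acts as it would alone.

\subsection{Forecast-free rules}
An \emph{instance} specifies $N$, $T$, $\bar c$, the utilities, and one path of generation and sessions. A \emph{forecast-free rule} chooses consumptions and payments in each interval from the observed history. It may randomize, in which case $W$ and $S_i$ are averaged over its coins. It may know $K$, $\bar D$, and everything about the instance except the future of the path. It is \emph{revenue adequate} if the members' payments cover $P(z_t)$ in every interval.

\begin{definition}[Slack and loss]
A rule has \emph{slack} $B\ge0$ and \emph{loss} $L$ if, on every instance,
\[
S_i\ge S_i^{\NEM}-\gamma\bar DB\quad\text{for all }i,
\qquad W\ge W^*-N\gamma\bar DL .
\]
Let $L^*(K,B)$ be the infimum of $L$ over forecast-free, revenue-adequate rules with slack $B$.
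\end{definition}

The slack is a total over the horizon, not an allowance per session. In \cite{JTZ}, individual rationality and welfare are defined in expectation under a Markov model. Every single path is such a model, with degenerate kernels. A forecast-free rule is therefore individually rational under all of these models exactly when it has slack $0$. Likewise, it is within $N\gamma\bar DL$ of the centralized optimum under all of them exactly when it has loss $L$.

\section{Limits of Forecast-Free Scheduling}
We write a price in $[\pi^-,\pi^+]$ as $\pi^+-\gamma u$ and call $u\in[0,1]$ its \emph{discount}.

A \emph{scenario} is a $[0,1]$-valued martingale $u_1,\dots,u_n$ on a finite filtered probability space, together with a stopping time $\tau\le n$. The length $n$ is arbitrary. The \emph{gap} of the scenario is
\[
Z:=\max_tu_t-u_\tau .
\]
One should think of $u_t$ as the discount during a session, and of $\tau$ as the time at which the household would charge on its own. Then $Z$ is what hindsight gains over the stand-alone schedule. Define
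\begin{equation}\label{eq:V}
\HH(f):=\sup_{\text{scenarios}}\E f(Z),\qquad
V_0(a):=\max\{-a,0\},\qquad
V_k(a):=\HH\big(w\mapsto V_{k-1}(a-w)\big).
\end{equation}
By induction, each $V_k$ is convex, nonincreasing, and $1$-Lipschitz, and $V_k\ge V_{k-1}$. Moreover, $V_K(a)$ is the supremum of $\E(Z_1+\dots+Z_K-a)^+$ over $K$ successive scenarios, each chosen after the outcomes of the earlier ones.

\begin{theorem}[Lower bound]\label{thm:lower}
If a forecast-free, revenue-adequate rule has slack $B$ and loss $L$, then $V_K(L-B)\le B$. If these guarantees hold only for communities of one size $N\ge2$, then $V_K(\theta(L-B))\le\theta B$ with $\theta=N/(N-1)$.
\end{theorem}

In the hard instances, one household with a very elastic TCL sets the marginal value of energy, and that value is a martingale. No causal schedule then beats the stand-alone schedules on average. A rule can gain on the paths where hindsight gains only by losing on other paths, and the slack limits those losses. The bound does not weaken as the community grows.

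\section{Hedged Threshold Rule and Properties}
We now attain the lower bound while keeping the thresholds of TPR.

\subsection{Household response within a session}
Let $\mathcal F$ be the set of convex, nondecreasing, $1$-Lipschitz functions on $[0,1]$ with $f(0)=0$. For a session with discounts $u_t$, let
\[
G:=\max_{c}\sum_tu_t(c_t-\tilde c_t)\in[0,D],
\]
where the maximum is over $c_t\in[0,\bar c]$ with $\sum_tc_t=D$. The household knows $G$ once the session ends.

\begin{proposition}[Hedging under a rate limit]\label{prop:hedge}
For every $f\in\mathcal F$ and every session there are nominal charges $\hat c_t\in[0,\bar c]$, depending only on $(u_s,\tilde c_s)_{s\le t}$ and continuous in $u_t$, such that on every path
\[
\sum_t\hat c_t\le D,\qquad
\sum_tu_t(\hat c_t-\tilde c_t)\ge\bar D\big[f(G/\bar D)-\HH(f)\big].
\]
\end{proposition}

By risking $\HH(f)$, a household can thus secure any payoff $f\in\mathcal F$ of its hindsight gain. The same $\HH(f)$ suffices whether the EV needs one interval at full rate or many.

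\subsection{Hedged Threshold Rule (HTR)}
\begin{definition}[Hedged Threshold Rule]
Fix $(B,L)$. Each household keeps a counter, with $a_0=L-B$ and $a_j=a_{j-1}-G_j/\bar D$ after its $j$-th session. In that session it computes $\hat c_{i,t}$ from Proposition~\ref{prop:hedge} with
\[
f_j(w):=V_{K-j}(a_{j-1}-w)-V_{K-j}(a_{j-1}).
\]
In interval $t$ each household pays $(\pi^+-\gamma u_t)z_{i,t}$, where $u_t$ and the schedule are set as follows.
\begin{enumerate}
\item If $r_t\le\Delta_t^+$, then $u_t=0$ and $(p_{i,t},c_{i,t})=(p^+_{i,t},m_{i,t})$.
\item If $r_t>\Delta_t^-$, then $u_t=1$ and $(p_{i,t},c_{i,t})=(p^-_{i,t},M_{i,t})$.
\item Otherwise each household reports the continuous curves
\[
p_{i,t}(u)=(U_{i,t}')^{-1}(\pi^+-\gamma u),\qquad
c_{i,t}(u)=\clip(\hat c_{i,t}(u);m_{i,t},M_{i,t}).
\]
Let $z_t(u)$ be the resulting net consumption of the community. The coordinator takes $u_t=0$ if $z_t(0)\ge0$. Failing that, it takes $u_t=1$ if $z_t(1)\le0$, and a root of $z_t$ otherwise. Households consume their reported amounts at $u_t$.
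\end{enumerate}
\end{definition}

The first two cases are those of TPR. The functions $V_k$ do not depend on the instance or on $N$, and the coordinator solves at most one scalar equation per interval.

\subsection{Properties of HTR}
\begin{theorem}[Achievability]\label{thm:upper}
If $V_K(L-B)\le B$, then HTR has slack $B$ and loss $L$. It meets every deadline and collects exactly $P(z_t)$ in every interval. Each household's surplus is within $\gamma\bar DL$ of its best response in hindsight to the realized prices.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together determine the frontier.

\begin{corollary}[Exact frontier]\label{cor}
For all $K\ge1$ and $B\ge0$,
\[
L^*(K,B)=B+\min\{a\in\mathbb R:V_K(a)\le B\},
\]
and HTR attains this loss.
\end{corollary}

The coordinator can carry the slack instead of the members. A one-time rebate of $\gamma\bar DB$ per member makes HTR exactly individually rational. The proof of Theorem~\ref{thm:lower} uses the slack and revenue adequacy only through $W\ge\sum_iS_i^{\NEM}-N\gamma\bar DB$, so it applies to such subsidies too.

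\section{Evaluation of the Frontier}
Let $\Lambda(\eta):=\ln\HH(w\mapsto e^{\eta w})$, and define $\sigma>0$ by
\begin{equation}\label{eq:sigma}
\sigma^2:=\frac2e-\frac5{e^2}+
\Big(\tfrac12\sqrt{2\ln2-1}-\int_{1/e}^{1/2}\sqrt{2\ln(1/y)-1}\,dy\Big)^2\approx0.1003 .
\end{equation}

\begin{theorem}[Three regimes]\label{thm:regimes}
For all $K\ge1$ and $B\ge0$ we have $K/e\le L^*(K,B)\le L^*(K,0)=K$. Moreover:
\begin{enumerate}
\item[(a)] For fixed $K$ and $B\downarrow0$,
\[
K-L^*(K,B)\sim\big((K+1)!\,B\big)^{1/(K+1)}.
\]
\item[(b)] For fixed $\beta>0$,
\[
\lim_{K\to\infty}\frac{L^*(K,e^{-\beta K})}{K}=\inf_{\eta>0}\frac{\Lambda(\eta)+\beta}{\eta}\in(1/e,1).
\]
\item[(c)] If $K\to\infty$ with $0<B=o(\sqrt K)$ and $\ln(1/B)=o(K)$, then
\[
L^*(K,B)=\frac Ke+(\sigma+o(1))\sqrt{K\ln(K/B^2)} .
\]
\end{enumerate}
\end{theorem}

\subsection{Comparison with TPR}
TPR has slack $0$ by \cite[Prop.~2]{JTZ}. The identity $L^*(K,0)=K$ says that every rule with its three properties can be made to lose arbitrarily close to the full price gap on every kWh of EV demand. A longer horizon does not help. In this worst-case sense, the treatment of EVs in TPR cannot be improved.

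Its treatment of TCLs can be. Take two households without EVs, with the same quadratic utility, generating $p^+$ and $p^-$ respectively. TPR lets each consume its own generation, and loses $\gamma(p^--p^+)/4$ per interval against an equal split. HTR loses nothing on this instance.

\subsection{Numerical illustration}
The proof of Theorem~\ref{thm:regimes} gives, for every $\eta>0$,
\begin{equation}\label{eq:chernoff}
V_K(a)\le\frac{e^{K\Lambda(\eta)-\eta a-1}}{\eta},\qquad
e^{\Lambda(\eta)}\le\frac{e^\eta+\eta/e}{1+\eta}.
\end{equation}
Take $K=365$, $\bar D=40$ kWh, and the price gap $\gamma=0.3$ \$/kWh used in \cite{JTZ}. With $\eta=0.6$, \eqref{eq:chernoff} gives $V_K(0.45K)<5.3\times10^{-5}$. So letting each member risk less than a tenth of a cent per year lowers the worst-case loss from $K$ to below $0.451K$.

\section{Conclusions}
We found the exact worst-case tradeoff between individual rationality and welfare for forecast-free, revenue-adequate rules, for any number of charging sessions. Exact individual rationality forfeits the whole value of charging flexibility in the worst case. Any fixed positive slack recovers a $1-1/e$ share of that loss in the long run, and a uniform price suffices.

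Two questions remain. Our lower bound uses sessions of unrestricted length, so the frontier may be lower when lengths are capped, although two-interval sessions already force $L^*(K,0)=K$. Also, HTR prescribes the household response, and we do not know which part of the frontier survives when members deviate on the basis of their own forecasts.

\appendices
\section{Proofs of Theorems 1 and 2 and Proposition 1}

\subsection{Preliminaries and notation}
Fix an instance and any discounts $u_t\in[0,1]$, and put $\lambda_t=\pi^+-\gamma u_t$. Let $E_i$ be household $i$'s total EV demand, and set
\[
C_i:=\sum_t\max_{p\ge0}\{U_{i,t}(p)-\lambda_t(p-r_{i,t})\}-\pi^+E_i .
\]
Since $P(z)\ge\lambda_tz$ and $q(d)\ge\pi^+d$, every schedule satisfies
\begin{equation}\label{eq:dual}
W\le\sum_i\Big(C_i+\gamma\sum_tu_tc_{i,t}\Big),\qquad
S_i^{\NEM}\le C_i+\gamma\sum_tu_t\tilde c_{i,t}.
\end{equation}

Let $f$ be nondecreasing and Lipschitz on $[0,1]$ with $f(0)=0$, and extend it by zero to negative arguments. For $y,b\in[0,1]$ define
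\[
g_f(y,b):=f(y-b)+b\int_y^1\frac{f'(s-b)}{s}\,ds ,
\]
where the second term is $0$ when $b=0$. This function is nondecreasing in $y$, and $g_f(y,b)=g_f(b,b)$ for $y\le b$.

For a scenario, write $u^*=\max_tu_t$, $Y=\max_{t\le\tau}u_t$, and $\mu=\E u_\tau=\E u_1$. Doob's maximal inequality gives three facts:
\begin{equation}\label{eq:doob}
\E f(Z)\le\E g_f(Y,u_\tau),\qquad
\vartheta(s):=\E[(u_\tau-s)\mathbf 1(Y\ge s)]\ge0,\qquad
\E Z\le\mu\ln(1/\mu).
\end{equation}
For the first, $f(Z)=f(Y-u_\tau)+\int_Y^1f'(s-u_\tau)\mathbf 1(u^*\ge s)\,ds$. Given the history up to $\tau$, the event $u^*\ge s$ has probability at most $u_\tau/s$ when $s>Y$. The second is Doob's inequality for the stopped martingale. The third follows from $\E u^*\le\int_0^1\min\{1,\mu/s\}\,ds$.

A \emph{ramp from $b$ above $y$}, where $b\le y$, is the following martingale on a grid $y<s_1<\dots<s_n=1$. It starts at $b$, and at each step either moves to the next grid point or falls to $0$ for good. It reaches $s_l$ with probability $b/s_l$. Hence $\E f(\max\{y,u^*\}-b)\to g_f(y,b)$ as the grid is refined.

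\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Step 1: the instances.} Fix $K$ adaptively chosen scenarios. Only finitely many scenarios occur, so we may pad them with constant steps to a common length. Lay them out one after another, separated by idle intervals with $u_t=0$. Let $\tau_j$ and $Z_j$ be the stopping time and the gap of the $j$-th.

Put $n=N-1$, $\bar c=\bar D$, and $p_0=N\bar D$, and take
\[
U_{i,t}(p)=\pi^+p-\frac{\gamma(p-p_0)^2}{2\omega_i},
\]
with $\omega_i=\varepsilon$ for $i\le n$ and $\omega_N=1/\varepsilon$. At discount $u$, TCL $i$ demands $p_0+\omega_iu$. Household $N$ has no EV and generates $p_0+\omega_Nu_t$. Each household $i\le n$ has one session of demand $\bar D$ spanning each scenario. It generates $p_0+\varepsilon$ in every interval, plus $\bar D$ at each $\tau_j$. Every outcome of the scenarios is an instance. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform over outcomes.

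\emph{Step 2: the benchmarks.} Alone, household $N$ consumes its own generation and earns $C_N$. A household $i\le n$ gives $p_0+\varepsilon$ to its TCL and charges $\bar D$ at each $\tau_j$. Its net consumption is always zero, and its TCL falls short of the maximum in $C_i$ by at most $\gamma\varepsilon/2$ per interval. Therefore
\begin{equation}\label{eq:alone}
\sum_iS_i^{\NEM}=\sum_iC_i+\gamma n\bar D\sum_ju_{\tau_j}-o(1).
\end{equation}
In hindsight, move all charging in scenario $j$ to an interval of largest discount, and let TCL $N$ absorb the two imbalances of size $n\bar D$. This is feasible since $p_0\ge n\bar D$. It gains at least $\gamma n\bar DZ_j-\gamma\varepsilon(n\bar D)^2$. Hence
\[
W^*\ge\sum_iS_i^{\NEM}+\gamma n\bar D\sum_jZ_j-o(1).
\]

\emph{Step 3: no gain on average.} Let $X:=(W-\sum_iS_i^{\NEM})/(\gamma n\bar D)$. Consider a session in scenario $j$, and let $u_{\rm end}$ be its last discount. The rule is causal and its coins are independent of the path, so
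\[
\E\sum_tu_tc_{i,t}=\E\Big[u_{\rm end}\sum_tc_{i,t}\Big]\le\bar D\,\E u_{\rm end}=\bar D\,\E u_{\tau_j}.
\]
With \eqref{eq:dual} and \eqref{eq:alone}, this gives $\E X\le o(1)$.

\emph{Step 4: conclusion.} Revenue adequacy gives $W\ge\sum_iS_i$, so the slack gives $X\ge-\theta B$. The loss gives $X\ge\sum_jZ_j-\theta L-o(1)$. Together,
\[
X\ge\Big(\sum_jZ_j-\theta(L-B)\Big)^+-\theta B-o(1).
\]
Take expectations, let $\varepsilon\to0$, and take the supremum over the scenarios. This yields $V_K(\theta(L-B))\le\theta B$. Letting $N\to\infty$ proves the first claim. \qed

\subsection{Certificates for $\HH$}
A \emph{certificate} for $f\in\mathcal F$ consists of a number $h$ and a continuous nondecreasing function $\xi$ on $[0,1]$ that vanishes near $0$. With $A(y):=h+\int_0^ys\,d\xi(s)$, it must satisfy
\begin{equation}\label{eq:cert}
A(y)-b\,\xi(y)\ge g_f(y,b)\qquad\text{for all }y,b\in[0,1].
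\end{equation}

\begin{lemma}\label{lem:cert}
Every certificate has $h\ge\HH(f)$. There is a certificate with $h=\HH(f)$, $\xi\le1$, and $A\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:doob}, $\E f(Z)\le\E[A(Y)-u_\tau\xi(Y)]=h-\int\vartheta\,d\xi\le h$. This proves the first claim.

If $f\equiv0$, take $h=0$ and $\xi\equiv0$. Otherwise let $v(y)$ be the supremum of $\E f(Z)$ over scenarios with $u_1=y$, and let $h=\sup v=\HH(f)$. A scenario that starts near $1$, jumps to $0$ or $1$, and then stops shows that $h>0$. By \eqref{eq:doob},
\begin{equation}\label{eq:vbound}
0\le v(y)\le y\ln(1/y)\le1-y .
\end{equation}

\emph{Concavity.} From $y$, one may jump to one of two points with mean $y$ and then play any scenario from there. The extra initial value can only raise the maximum. So $v$ is concave, and by \eqref{eq:vbound} it is continuous on $[0,1]$.

\emph{Differentiability.} Fix $y\in(0,1)$ and a scenario with $u_1=y$ and last value $u_n$. For $|\varepsilon|<1/2$, let $\phi_\varepsilon(u)=(1+\varepsilon)u/(1+\varepsilon u)$, an increasing map of $[0,1]$ onto itself. Reweight the outcomes by $(1+\varepsilon u_n)/(1+\varepsilon y)$. Under the new measure $\phi_\varepsilon(u_t)$ is a martingale, with gap $Z_\varepsilon=\phi_\varepsilon(u^*)-\phi_\varepsilon(u_\tau)$.

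The weight and $Z_\varepsilon$ have first and second derivatives in $\varepsilon$ bounded by an absolute constant. Also $f(Z_\varepsilon)\ge f(Z)+f'(Z)(Z_\varepsilon-Z)$ for a subgradient $f'(Z)\in[0,1]$. Add the resulting bounds for $\varepsilon$ and $-\varepsilon$, so that the first-order terms cancel, and take the supremum over scenarios:
\[
v(\phi_\varepsilon(y))+v(\phi_{-\varepsilon}(y))\ge2v(y)-O(\varepsilon^2).
\]
Since $\phi_{\pm\varepsilon}(y)=y\pm\varepsilon y(1-y)+O(\varepsilon^2)$, the right derivative of $v$ at $y$ is at least the left one. Being concave, $v$ is therefore continuously differentiable on $(0,1)$.

\emph{The certificate.} Set $\xi=\max\{-v',0\}$, extended to the endpoints by continuity. By \eqref{eq:vbound} and $h>0$, it vanishes near $0$ and is at most $1$. If $v'(y)\ge0$, the line $b\mapsto A(y)-b\xi(y)$ is the constant $h$. Otherwise, integration by parts shows that it is the tangent to $v$ at $y$. In both cases it dominates $v$ on $[0,1]$ and dominates the tangent on $[0,y]$. Also $A(1)=v(1)+\xi(1)\le1$.

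For $b\ge y$, stopping at once and then running a ramp gives $g_f(y,b)=g_f(b,b)\le v(b)$, so \eqref{eq:cert} holds. For $b<y<1$, jump from $y$ to $y+\varepsilon$ or to $b$. In the second case, stop and run a ramp above $y$. This gives
\[
(y-b+\varepsilon)\,v(y)\ge(y-b)\,v(y+\varepsilon)+\varepsilon\,g_f(y,b).
\]
Letting $\varepsilon\downarrow0$ yields $g_f(y,b)\le v(y)+v'(y)(b-y)$, so \eqref{eq:cert} holds again. The case $y=1$ follows by continuity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hedge}}
Take the certificate of Lemma~\ref{lem:cert}, and fix $y_*>0$ with $\xi(y_*)=0$. Note that
\begin{equation}\label{eq:Ah}
A(y)-h\le y\,\xi(y)\le y .
\end{equation}

\emph{Step 1: an energy budget.} For $y\in[y_*,1]$ and $b\in[0,1]$, define
\[
\Gamma_{y,b}(s):=\max\{A(y),\,b+f(s-b)\},\qquad s\in[y,1].
\]
It is nondecreasing and $1$-Lipschitz in $s$, and nondecreasing in $b$. We claim that
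\begin{equation}\label{eq:budget}
\xi(y)+\frac{\Gamma_{y,b}(y)-A(y)}{b}+\int_y^1\frac{d\Gamma_{y,b}(s)}{s}\le1 .
\end{equation}
Let $b>0$. If $b+f(y-b)\ge A(y)$, then \eqref{eq:budget} is a rearrangement of \eqref{eq:cert}. Otherwise increase $b$ until $b+f(y-b)=A(y)$, which is possible because $A(y)\le1$. The middle term stays zero. The integral equals $\Gamma(1)-\Gamma(y)/y+\int_y^1\Gamma(s)s^{-2}ds$, so it does not decrease. This reduces the claim to the first case.

The numerator $(b+f(y-b)-A(y))^+$ of the middle term is convex in $b$, and it vanishes at $b=0$ by \eqref{eq:cert}. So the middle term has a limit as $b\downarrow0$, which we take as its value at $b=0$. Then \eqref{eq:budget} holds at $b=0$ by continuity.

\emph{Step 2: unit charges.} Suppose that the rate limit is $1$, the demand is an integer $k$, and $\tilde c_t\in\{0,1\}$. Call the $k$ intervals with $\tilde c_t=1$ \emph{marked}.

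Keep $k$ tokens, each with a \emph{credit} that starts at $y_*$. All tokens start \emph{fresh}, and a fresh token with credit $s$ has \emph{target} $A(s)$. One token is \emph{spent} in each marked interval. A token spent at credit $y$ and discount $b$ has target $\Gamma_{y,b}(s)$ from then on, where $s$ is its current credit. To \emph{raise} a credit to a value means to replace it by the larger of the two. At discount $u$, update as follows, skipping any operation for which there is no token.
\begin{itemize}
\item \emph{Unmarked interval.} Let $y_-$ be the smallest spent credit, or $1$ if there is none. Raise the smallest fresh credit to $\min\{u,y_-\}$, and raise the smallest spent credit to $u$.
\item \emph{Marked interval.} Raise the smallest fresh credit to $u$. Then spend the fresh token with the largest credit. That credit is at least $u$.
\end{itemize}
Both updates preserve the property that no fresh credit exceeds a spent one. Given this property, each update replaces the smallest element of the multiset of credits by $u$, if $u$ is larger. The credits are therefore the $k$ largest among the discounts seen so far and $k$ copies of $y_*$.

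For $u>0$, let $\hat c_t(u)$ be the total increase of the targets divided by $u$. This is continuous in $u$. For $u<y_*$ no credit moves, so $\hat c_t(u)$ is either zero or the middle term of \eqref{eq:budget} with $b=u$. It thus extends continuously to $u=0$, where the targets do not change.

\emph{Step 3: feasibility and gain.} In an unmarked interval the fresh target rises by at most $\min\{u,y_-\}$, by \eqref{eq:Ah}. The spent target rises by at most $(u-y_-)^+$. The total is at most $u$. In a marked interval, let $y\ge u$ be the credit of the token spent. The targets rise by at most $u\xi(u)+\Gamma_{y,u}(y)-A(y)$, which is at most $u$ by \eqref{eq:budget}. Hence $0\le\hat c_t\le1$.

A credit moves from $s_1$ to $s_2$ only at a discount $u\ge s_2$. The charge due to that move is therefore at most the integral of $1/s$ against the token's target over $[s_1,s_2]$. Since $dA(s)/s=d\xi(s)$, the total charge due to one token is at most the left side of \eqref{eq:budget}. Hence $\sum_t\hat c_t\le k$.

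At the end all tokens are spent. Let token $l$ have final credit $y_l$ and spending discount $b_l$. Then $\sum_lb_l=\sum_tu_t\tilde c_t$, and $\sum_tu_t\hat c_t$ is the total increase of the targets. So
\begin{equation}\label{eq:unit}
\sum_tu_t(\hat c_t-\tilde c_t)\ge\sum_{l=1}^k\big[f(y_l-b_l)-h\big].
\end{equation}

\emph{Step 4: general sessions.} Assume $D>0$, as the case $D=0$ is trivial. We split the charger by the wrap-around rule of \cite{McN}. For $\ell\in[0,\bar c)$, \emph{lane} $\ell$ consists of the $k(\ell)$ points of $\ell+\bar c\,\mathbb Z$ in $[0,D)$. Mark interval $t$ in lane $\ell$ if $[\sum_{s<t}\tilde c_s,\sum_{s\le t}\tilde c_s)$ contains one of these points. It contains at most one, so the lane has exactly $k(\ell)$ marked intervals. The lanes in which $t$ is marked have measure $\tilde c_t$, and $\int k(\ell)\,d\ell=D$.

Run Step 2 in each lane, and let $\hat c_t$ be the integral of the lane charges over $\ell$. Only finitely many distinct lanes occur. So $\hat c_t$ is causal, continuous in $u_t$, and at most $\bar c$, and $\sum_t\hat c_t\le D$.

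The same splitting applied to any complete schedule $c$ selects $k(\ell)$ distinct intervals in lane $\ell$. Their discounts sum to at most the sum of that lane's final credits. Thus $\int\sum_l(y_l-b_l)\,d\ell\ge G$. Integrating \eqref{eq:unit} and applying Jensen's inequality gives
\[
\sum_tu_t(\hat c_t-\tilde c_t)\ge Df(G/D)-Dh\ge\bar Df(G/\bar D)-\bar Dh .
\]
The last step uses $D\le\bar D$, convexity, $f(0)=0$, and $h\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\emph{Step 1: budget and deadlines.} The root required by HTR exists by continuity. In every case $z_t>0$ implies $u_t=0$, and $z_t<0$ implies $u_t=1$. The payments therefore sum to $P(z_t)$. Since $c_{i,t}\in[m_{i,t},M_{i,t}]$, every session is completed.

\emph{Step 2: actual charges do as well as nominal ones.} Fix a session and drop the index $i$. We show that $\sum_tu_tc_t\ge\sum_tu_t\hat c_t$. In intervals with $r_t\le\Delta_t^+$, replace $\hat c_t$ by $0$, which leaves $\sum_tu_t\hat c_t$ unchanged. Now $c_t\ge\clip(\hat c_t;m_t,M_t)\ge\min\{\hat c_t,d_t\}$ for all $t$, and the first inequality is an equality when $u_t<1$.

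Suppose that $c_t>\hat c_t$ at some $t$ with $u_t<1$. Then $c_t=m_t>0$, so all later charges equal $\bar c$. Every earlier interval $s$ has $c_s<d_s$, and hence $c_s\ge\hat c_s$. Thus $c\ge\hat c$ throughout, and the claim follows. Otherwise $c_t>\hat c_t$ only when $u_t=1$, and then $\sum_tu_t(c_t-\hat c_t)\ge\sum_t(c_t-\hat c_t)\ge0$.

\emph{Step 3: telescoping.} Fix a household with $J\le K$ sessions. Let $X_j=\sum_tu_t(c_t-\tilde c_t)/\bar D$, summed over its $j$-th session. We have $f_j\in\mathcal F$, and \eqref{eq:V} gives $\HH(f_j)=V_{K-j+1}(a_{j-1})-V_{K-j}(a_{j-1})$. By Proposition~\ref{prop:hedge} and Step 2,
\[
X_j\ge V_{K-j}(a_j)-V_{K-j+1}(a_{j-1}).
\]
Summing, and using $V_{K-J}\ge V_0$ and $V_K(a_0)\le B$, we obtain
\begin{equation}\label{eq:tele}
\sum_jX_j\ge V_0(a_J)-B=\max\Big\{-B,\ \sum_jG_j/\bar D-L\Big\}.
\end{equation}

\emph{Step 4: surplus and welfare.} Use the realized discounts in \eqref{eq:dual}. Each TCL is optimal at the posted price, so $S_i=C_i+\gamma\sum_tu_tc_{i,t}$. By \eqref{eq:dual} and \eqref{eq:tele},
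\[
S_i-S_i^{\NEM}\ge\gamma\bar D\sum_jX_j\ge-\gamma\bar DB .
\]
Any other charging schedule $c'$ can be completed without lowering $\sum_tu_tc'_{i,t}$. Hence
\[
\sum_tu_t(c'_{i,t}-c_{i,t})\le\sum_j(G_j-\bar DX_j)\le\bar DL .
\]
This is the claim about best responses. Summing over $i$, and using \eqref{eq:dual} and $W=\sum_iS_i$, gives $W^*-W\le N\gamma\bar DL$. \qed

\section{Proof of Theorem 3}
Call a law on $[0,1]$ \emph{admissible} if it is a weak limit of laws of gaps. For independent $Z_1,\dots,Z_K$ with a common admissible law,
\begin{equation}\label{eq:iid}
V_K(a)\ge\E(Z_1+\dots+Z_K-a)^+ .
\end{equation}
For example, take a ramp from $y$ above $y$ and stop at its end. In the limit, the gap has density $y/w^2$ on $[y,1)$ and an atom at $0$. Call this law $Q_y$. Its mean is $y\ln(1/y)$.

\subsection{Two bounds on the gap}
\begin{lemma}\label{lem:dom}
Let $\bar Z$ have distribution function $e^{w-1}$ on $[0,1]$. Then $\HH(f)\le\E f(\bar Z)$ for every convex, nondecreasing, Lipschitz $f$.
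\end{lemma}

\begin{proof}
Such an $f$ is a constant plus a nonnegative mixture of the functions $(w-\kappa)^+$ with $\kappa\in[0,1)$. So let $f(w)=(w-\kappa)^+$ and $R=e^{\kappa-1}$. Then $\E f(\bar Z)=R-\kappa$.

By Lemma~\ref{lem:cert}, it suffices to check that $h=R-\kappa$ and $\xi(y)=(\ln(y/R))^+$ form a certificate. Here $A(y)=\max\{y,R\}-\kappa$. Since $g_f$ is nondecreasing in $y$, we may assume $y\ge R$. Let $\delta=A(y)-b\xi(y)-g_f(y,b)$.
\begin{itemize}
\item If $b+\kappa\le y$, then $\delta=b\kappa\ge0$.
\item If $b+\kappa\ge1$, then $g_f=0$ and $\delta\ge y-1-\ln y\ge0$.
\item Otherwise, using $\ln x\le x-1$,
\[
\delta=y-\kappa-b\Big(1-\kappa+\ln\frac{y}{b+\kappa}\Big)\ge\kappa\Big(\frac{y}{b+\kappa}-1+b\Big).
\]
This is nonnegative because $(1-b)(b+\kappa)\le((1+\kappa)/2)^2\le R\le y$. \qedhere
\end{itemize}
\end{proof}

The law $Q_R$ attains the value $R-\kappa$, so $V_1(\kappa)=e^{\kappa-1}-\kappa$. This gives the curve $B=L-1-\ln L$, $1/e\le L\le1$, which is that of \cite{LMP} with consistency $1-B$ and robustness $1-L$.

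Lemma~\ref{lem:dom} with $f(w)=e^{\eta w}$ is the second inequality in \eqref{eq:chernoff}. The first follows by induction from $V_0(a)\le e^{-\eta a-1}/\eta$.

\begin{lemma}\label{lem:var}
Some admissible law $Q_*$ has mean $1/e$ and variance $\sigma^2$. As $\eta\downarrow0$,
\[
\Lambda(\eta)\le\eta/e+(\sigma^2+o(1))\,\eta^2/2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two value functions.} Write $g_1,g_2$ for $g_f$ with $f(w)=w$ and $f(w)=w^2$, and put $\nu(y)=2\ln(1/y)-1$. For $b\le y$,
\[
g_1(y,b)=y-b+b\ln(1/y),\qquad g_2(y,b)=y^2+(2-4y)b-\nu(y)b^2 .
\]
On $[1/e,1/2]$ we have $\nu>0$. Let $I(y)=\frac12\sqrt{\nu(1/2)}-\int_y^{1/2}\sqrt{\nu(s)}\,ds$. It is positive there, since the first term exceeds $0.3$ and the integral is below $0.14$. On $[1/e,1]$ define
\[
v_1(y)=y\ln(1/y),\qquad
v_2(y)=\begin{cases}2y-3y^2-\nu(y)y^2+I(y)^2,&y\le1/2,\\ y(1-y),&y\ge1/2.\end{cases}
\]
Both branches of $v_2$ have value $1/4$ and slope $0$ at $1/2$, so $v_2'$ is Lipschitz. Also $v_1(1)=v_2(1)=0$, and $v_2(1/e)=\sigma^2+e^{-2}$ by \eqref{eq:sigma}.

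Let $b(y)=y-I(y)/\sqrt{\nu(y)}$ for $y\le1/2$, and $b(y)=0$ for $y\ge1/2$. On $[1/e,1/2]$ we have $b'=-I/(y\nu^{3/2})<0$ and $b(1/2)=0$. Hence $0\le b(y)<y$.

The tangent to $v_1$ at $y$ equals $g_1(y,\cdot)$. For $v_2$, direct differentiation gives
\[
v_2(y)+v_2'(y)(b-y)-g_2(y,b)=
\begin{cases}\nu(y)\,(b-b(y))^2,&y\le1/2,\\ b\,(2y-1+\nu(y)b),&y\ge1/2.\end{cases}
\]
The factor $2y-1+\nu(y)b$ is linear in $b$ and nonnegative at $b=0$. At $b=y$ it equals $y-1+2y\ln(1/y)$, which is concave in $y$ and nonnegative at $1/2$ and at $1$. So for $l=1,2$, the tangent to $v_l$ at $y$ dominates $g_l(y,\cdot)$ on $[0,y]$ and touches it at $b(y)$.

\emph{Step 2: the law $Q_*$.} Start at $1/e$ on a uniform grid of $[1/e,1]$ with mesh $\varepsilon$. From $y<1$, move as a martingale to $y+\varepsilon$ or to $b(y)$. In the second case, stop and run a ramp above $y$ that attains $g_1$ and $g_2$ to within $\varepsilon$. Stop also on reaching $1$. If $p$ is the probability of moving up from $y$, Step 1 gives
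\[
v_l(y)=p\,v_l(y+\varepsilon)+(1-p)\,g_l(y,b(y))+O(\varepsilon^2).
\]
Summing over the grid, $\E Z^l=v_l(1/e)+O(\varepsilon)$. Any weak limit point as $\varepsilon\to0$ serves as $Q_*$.

\emph{Step 3: the upper bound.} For any scenario, \eqref{eq:doob} and monotonicity give $\E Z^l\le\E g_l(\max\{Y,1/e\},u_\tau)$. Bound $g_l$ by the tangent to $v_l$. The derivative of $v_l(y)+v_l'(y)(b-y)$ in $y$ is $v_l''(y)(b-y)$, so
\[
\E Z^l\le v_l(1/e)+v_l'(1/e)(\mu-1/e)+\int_{1/e}^1v_l''(s)\,\vartheta(s)\,ds .
\]
For $l=1$ this reads $\E Z\le1/e-\int_{1/e}^1\vartheta(s)\,ds/s$.

Consider any sequence of scenarios with $\E Z\to1/e$. Then $\int_{1/e}^1\vartheta\to0$, and $\mu\to1/e$ by \eqref{eq:doob}. Since $v_2''$ is bounded, the case $l=2$ gives $\limsup\operatorname{Var}Z\le\sigma^2$. So for each $\varepsilon>0$ there is $\delta>0$ such that every scenario has $\operatorname{Var}Z\le\sigma^2+\varepsilon$ or $\E Z\le1/e-\delta$.

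For $\eta\le1$, Taylor's formula gives $\ln\E e^{\eta Z}\le\eta\,\E Z+\eta^2\operatorname{Var}(Z)/2+\eta^3$. Always $\E Z\le1/e$ and $\operatorname{Var}Z\le1/4$. If also $\eta\le8\delta$, then in either case $\ln\E e^{\eta Z}\le\eta/e+(\sigma^2+\varepsilon)\eta^2/2+\eta^3$.
\end{proof}

\subsection{The three regimes}
We use Corollary~\ref{cor} throughout.

\emph{Step 1: the endpoints.} By \eqref{eq:iid} with $Q_{1/e}$, we have $V_K(a)\ge K/e-a$, so $L^*\ge K/e$. Since $Z\le1$, we have $V_K(K)=0$. The two-interval scenario that starts at $y<1$, jumps to $0$ or $1$, and then stops has gap $y$ with positive probability. So $V_K(a)>0$ for every $a<K$, and $L^*(K,0)=K$. By definition $L^*$ is nonincreasing in $B$.

\emph{Step 2: part (a).} Let $0<\varepsilon<1$. Lemma~\ref{lem:dom} and induction give $V_K(a)\le\E(\bar Z_1+\dots+\bar Z_K-a)^+$ for independent copies of $\bar Z$. At $a=K-\varepsilon$, only outcomes with every summand in $[1-\varepsilon,1]$ contribute. On that interval $\bar Z$ has density at most $1$, and $Q_{1-\varepsilon}$ has density at least $1-\varepsilon$. Integrating over a simplex,
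\[
(1-\varepsilon)^K\frac{\varepsilon^{K+1}}{(K+1)!}\le V_K(K-\varepsilon)\le\frac{\varepsilon^{K+1}}{(K+1)!}.
\]
The solution of $V_K(K-\varepsilon)=B$ therefore satisfies $\varepsilon\sim((K+1)!B)^{1/(K+1)}$. Finally $K-L^*=\varepsilon-B$ and $B=o(\varepsilon)$.

\emph{Step 3: part (b).} Let $\rho$ be the stated infimum. By \eqref{eq:chernoff}, $\limsup L^*/K\le\rho$. Also $\Lambda(\eta)-\eta\to-\infty$, so $\rho<1$. The function $\eta^{-1}\ln\E_{Q_*}e^{\eta Z}$ is increasing, exceeds $1/e$, and is at most $\Lambda(\eta)/\eta$. Since $\beta/\eta\to\infty$ as $\eta\downarrow0$, it follows that $\rho>1/e$.

For the law $Q$ of a gap, let $F(x,Q)=x(\ln\E_Qe^{Z/x}+\beta)$, extended continuously to $x=0$. It is convex in $x$ and concave in $Q$. These laws form a convex set, because a mixture of scenarios is a scenario. By Fan's theorem \cite{Fan}, $\min_x\sup_QF=\sup_Q\min_xF$ whenever $F$ is continuous and convex in $x$ on a compact interval and concave in $Q$ on a convex set. Apply it on $[0,1/\beta]$, noting that $\sup_QF(0,Q)=1$ and that $F>1$ for $x>1/\beta$. For each $\rho_1\in(0,\rho)$ we obtain a law $Q$ with
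\[
\ln\E_Qe^{\eta Z}+\beta\ge\eta\rho_1\qquad\text{for all }\eta>0 .
\]
The function $\mathcal I(x)=\sup_{\eta\ge0}(\eta x-\ln\E_Qe^{\eta Z})$ is convex, with $\mathcal I(0)=0$ and $\mathcal I(\rho_1)\le\beta$. So $\mathcal I(\rho_2)<\beta$ for $0<\rho_2<\rho_1$. Cram\'er's theorem \cite[Sec.~2.2]{DZ} states that $K^{-1}\ln\Pr(\sum_jZ_j\ge\rho_2K)\to-\mathcal I(\rho_2)$. By \eqref{eq:iid}, $V_K(\rho_2K-1)>e^{-\beta K}$ for large $K$. Hence $\liminf L^*/K\ge\rho_2$, and $\rho_2$ can be taken arbitrarily close to $\rho$.

\emph{Step 4: part (c).} Put $x=\sqrt{\ln(K/B^2)}$. Then $B=\sqrt K e^{-x^2/2}$, $x\to\infty$, and $x=o(\sqrt K)$.

For the upper bound, take $\eta=x/(\sigma\sqrt K)$ and $a=(K\Lambda(\eta)+x^2/2)/\eta$. By \eqref{eq:chernoff}, $V_K(a)\le\sigma B/(ex)\le B$ for large $K$. By Lemma~\ref{lem:var}, $a\le K/e+(\sigma+o(1))x\sqrt K$. Since $L^*\le a+B$ and $B=o(\sqrt K)$, the upper bound follows.

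For the lower bound we use the moderate deviation principle \cite[Thm.~3.7.1]{DZ}. For bounded i.i.d. variables of variance $\sigma^2>0$, and $y\to\infty$ with $y=o(\sqrt K)$, the sum of $K$ of them exceeds its mean by $y\sqrt K$ with probability $\exp(-(1+o(1))y^2/(2\sigma^2))$. Take $0<\sigma_1<\sigma$ and $a=K/e+\sigma_1x\sqrt K$. By \eqref{eq:iid} with $Q_*$,
\[
V_K(a)\ge\sqrt K\,\Pr\Big(\sum_jZ_j\ge a+\sqrt K\Big)
=\sqrt K\exp\Big(-(1+o(1))\frac{\sigma_1^2x^2}{2\sigma^2}\Big)>B
\]
for large $K$. Hence $L^*\ge a$, and letting $\sigma_1\uparrow\sigma$ completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{JTZ} M. Jeon, L. Tong, and Q. Zhao, ``Threshold pricing for distributed scheduling of flexible demands in energy communities,'' arXiv:2608.27174, 2026.
\bibitem{JTZ0} M. Jeon, L. Tong, and Q. Zhao, ``Price-based distributed scheduling of flexible demands in energy communities,'' arXiv:2607.15570, 2026.
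\bibitem{AT} A. S. Alahmed and L. Tong, ``Dynamic net metering for energy communities,'' \emph{IEEE Trans. Energy Markets, Policy and Regulation}, 2024.
\bibitem{EFKT} R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, ``Optimal search and one-way trading online algorithms,'' \emph{Algorithmica}, vol. 30, 2001.
\bibitem{WWLZ} W. Wang, L. Wang, Y. Lan, and J. X. Zhang, ``Competitive difference analysis of the one-way trading problem with limited information,'' \emph{European J. Oper. Res.}, vol. 252, 2016.
\bibitem{Sun} B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang, ``Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 4, 2020.
\bibitem{HK} T. P. Hill and R. P. Kertz, ``Stop rule inequalities for uniformly bounded sequences of random variables,'' \emph{Trans. Amer. Math. Soc.}, vol. 278, pp. 197--207, 1983.
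\bibitem{JM} B. Jin and W. Ma, ``Online bipartite matching with advice: Tight robustness-consistency tradeoffs for the two-stage model,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{CJS} D. Choo, B. Jin, and Y. Shin, ``Learning-augmented online bipartite fractional matching,'' arXiv:2505.19252, 2025.
\bibitem{LMP} A. Lindermayr, N. Megow, and L. Paul, ``Consistency--robustness tradeoffs for online bipartite allocation with multiple stages,'' arXiv:2609.15837, 2026.
\bibitem{EKMW} E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, ``Regret to the best vs. regret to the average,'' \emph{Machine Learning}, vol. 72, 2008.
\bibitem{KP} M. Kapralov and R. Panigrahy, ``Prediction strategies without loss,'' in \emph{Proc. NIPS}, 2011.
\bibitem{SNL} A. Sani, G. Neu, and A. Lazaric, ``Exploiting easy data in online optimization,'' in \emph{Proc. NIPS}, 2014.
\bibitem{Cover} T. M. Cover, ``Behavior of sequential predictors of binary sequences,'' in \emph{Trans. 4th Prague Conf. Information Theory}, 1965.
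\bibitem{Koolen} W. M. Koolen, ``The Pareto regret frontier,'' in \emph{Proc. NIPS}, 2013.
\bibitem{AY} J. Az\'ema and M. Yor, ``Une solution simple au probl\`eme de Skorokhod,'' in \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem{Hobson} D. G. Hobson, ``Robust hedging of the lookback option,'' \emph{Finance and Stochastics}, vol. 2, 1998.
\bibitem{McN} R. McNaughton, ``Scheduling with deadlines and loss functions,'' \emph{Management Science}, vol. 6, 1959.
\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 39, 1953.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\end{thebibliography}

\end{document}
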